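# The optimal worst-case parameter constraint for a Hamiltonian variational block repeated arbitrarily often

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Killoran proposed to avoid barren plateaus in deep $N$-qubit circuits by repeating one block of the Hamiltonian variational ansatz with total angle $\tau=O(1/N)$. We determine how far this constraint can be relaxed when the number of repetitions is unlimited.

Consider bounded-degree interactions, a Haar-random product input, and a local cost that overlaps with the mean Hamiltonian of the block. For $\tau$ below a constant, we prove that the mean squared gradient with respect to input rotations is at least $cN^{-1}e^{-C\tau^2N}$ after every number of repetitions. Hence $\tau=O(\sqrt{\log N/N})$ suffices for an inverse-polynomial gradient. A similar bound holds for a fixed number of uniformly random shared angles, at one or both of any two consecutive repetition numbers. There the cost must be a combination of the generators that has an extensive commutator with one of them.

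Specially tuned blocks show that the threshold $\sqrt{\log N/N}$ for input gradients is optimal in the worst case. For a fixed input, the corresponding worst-case threshold is $\Theta(1/N)$. These examples use site-resolved generators with angles of both signs, and we do not bound their depth.

## 1 Introduction

A variational quantum algorithm minimizes an expectation value over the parameters of a circuit. It can do so efficiently only if changing the parameters has a measurable effect. In many deep random circuits this effect is exponentially small in the number of qubits $N$, a situation known as a barren plateau [1].

A common remedy is to keep the angles small. For the Hamiltonian variational ansatz (HVA) [2], Park and Killoran [3] proved that a gradient which is large for the identity circuit stays large while the angles sum to at most $c/N$. Such a circuit does very little. They therefore proposed a *repeated ansatz*, in which a block $U$ obeying a constraint of order $1/N$ is applied $r$ times. Their case for it combines numerics, a conjecture about local Hamiltonian evolution, and an approximation whose error grows with $r$. This leaves open which constraint on one block protects the gradient for all $r$.

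Existing guarantees do not answer this question. The small-angle bounds of Refs. [4–6] hold on regions that shrink with the depth. This includes the general bound of Mhiri et al. [6], which allows shared angles. The depth-independent initialization of Ref. [5] relies on many-body localization. Floquet prethermalization [7–9] provides an almost conserved energy for a block of total angle $\tau$, but only for a number of repetitions roughly exponential in $1/\tau$. Cui et al. [10] used energy conservation and random product inputs to distinguish local Hamiltonian evolution from a unitary design at all times. For a block, however, the expansion that produces a conserved energy is guaranteed to converge only when $\tau$ is at most of order $1/N$.

In this paper, we show that the answer depends on the input.

- **Random product inputs.** If a local cost overlaps with the mean Hamiltonian of the block, then $\tau=O(\sqrt{\log N/N})$ gives an inverse-polynomial input gradient for every $r$ (Theorem 1). No weaker bound on $\tau$ does so for all blocks (Theorem 3 and Corollary 1). Under a non-commutativity assumption, a lower bound also holds for a fixed number of random shared angles, for at least one of any two consecutive $r$ (Theorem 2).
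- **Fixed inputs.** The constraint $\tau\le c/N$ preserves an extensive input gradient of the mean Hamiltonian for every $r$ (Proposition 2). At $\tau=C/N$, a suitably tuned block makes all few-body costs flat for most $r$ (Theorem 4).

Our lower bounds use no effective Hamiltonian. The block $U$ commutes with $U^r$, so it is itself an exactly conserved quantity. Its Pauli expansion is dominated by strings of weight $O(1+\tau^2N)$, and such strings are visible to a random product state.

Bounding memory by an overlap with a conserved quantity goes back to Mazur [11]. The closest physical picture is due to Morningstar, Huse and Khemani [12]. They argued, with numerical support, that finite chaotic driven systems conserve energy modulo the frequency, and that product states resolve this structure at frequencies above $\sqrt N$. We are not aware of an earlier rigorous bound on local observables at that scale, or of a matching example.

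Section 2 fixes the setting. Section 3 contains the lower bounds and Section 4 the examples. We conclude in Section 5. The longer proofs are in the appendices.

## 2 Preliminaries

Fix nonempty sets of qubits $X_1,\dots,X_{N'}$. Each set has at most $k$ elements, and each qubit lies in at most $\Delta$ sets, so $N'\le\Delta N$. This covers lattices of any dimension. On a chain of range $k$ we take $X_x=\{x,\dots,x+k-1\}\cap[1,N]$.

A *local Hamiltonian* is a sum $\sum_xh_x$, where $h_x$ is Hermitian, traceless, supported on $X_x$, and satisfies $\|h_x\|\le1$. A *normalized local cost* is such a sum $O=\sum_xO_x$ with $\sum_x\|O_x\|\le1$. A single Pauli term and an energy density are examples.

Given local Hamiltonians $H_1,\dots,H_L$ and a nonzero real vector $\boldsymbol\theta$, we define the *block*, its *total angle* and its *mean Hamiltonian* by

$$
U(\boldsymbol\theta)=e^{-i\theta_LH_L}\cdots e^{-i\theta_1H_1},\qquad
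\tau=\sum_a|\theta_a|,\qquad
K=\frac1\tau\sum_a\theta_aH_a. \tag{1}
$$

Generators may recur in the list. Ref. [3] uses nonnegative angles, and a negative angle can be absorbed into the sign of its generator. After $r\ge0$ repetitions the cost is

$$
\mathcal C_r=\langle\psi|O(r)|\psi\rangle,\qquad O(r)=U^{-r}OU^r .
$$

If a layer $e^{-i\phi G}$ is applied to the input, the derivative at $\phi=0$ is

$$
\partial_G\mathcal C_r=i\langle\psi|[G,O(r)]|\psi\rangle. \tag{2}
$$

We call this the *input gradient*. It is the quantity studied in the long-time analysis of Ref. [3] (Proposition 2 and Conjecture 1 there).

Write $\operatorname{tr}=2^{-N}\operatorname{Tr}$ and $\|A\|_2^2=\operatorname{tr}(A^\dagger A)$. For a Pauli string $P$ of weight $|P|$, put $A_P=\operatorname{tr}(PA)$. We use the two weighted sums

$$
\mathcal V(A)=\sum_{P\ne\mathbb 1}3^{-|P|}|A_P|^2,\qquad
\mathcal W(A)=\sum_P3^{|P|}|A_P|^2 .
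$$

For traceless $A$, the Cauchy–Schwarz inequality gives

$$
|\operatorname{tr}(AB)|^2\le\mathcal V(A)\,\mathcal W(B). \tag{3}
$$

A *random product input* has independent Haar-random qubits, and one layer of single-qubit gates prepares it. It satisfies the standard identity $\mathbb E_\psi\langle P\rangle\langle P'\rangle=\delta_{PP'}3^{-|P|}$. Hence $\mathbb E_\psi\langle A\rangle^2=\mathcal V(A)$ for traceless Hermitian $A$, and $\operatorname{Var}_\psi\mathcal C_r=\mathcal V(O(r))$.

The mean squared gradient of the input layer is

$$
\Gamma_r=\mathbb E_\psi\sum_{j=1}^N\ \sum_{G\in\{\sigma^x_j,\sigma^y_j,\sigma^z_j\}}(\partial_G\mathcal C_r)^2
=8\sum_P|P|\,3^{-|P|}\,O(r)_P^2 .
$$

The second equality holds because $P$ anticommutes with $2|P|$ of these generators, and each nonzero commutator is twice a Pauli string of the same weight, up to a phase. Consequently,

$$
8\,\mathcal V(O(r))\le\Gamma_r\le8N\,\mathcal V(O(r)). \tag{4}
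$$

The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $k$, $\Delta$ and the quantities declared fixed in each statement. They never depend on $N$, $r$ or the angles.

## 3 Magnitudes of gradients for random product inputs

### 3.1 Gradients of the input layer

We need two facts about a single block. Its overlap with the cost is not too small, and it has little weight on long Pauli strings.

**Proposition 1.** *For every block, every normalized local cost $O$ and every complex $z$, the following hold.*

*(a) If $\tau\le c$, then*

$$
\operatorname{tr}(OU)=\bigl[-i\tau\operatorname{tr}(OK)+\mathcal O(\tau^2)\bigr]\exp\Bigl[-\tfrac12\tau^2\|K\|_2^2+\mathcal O(\tau^3N)\Bigr].
$$

*(b) If $|z|\tau\le c$, then $\mathcal W(U(z\boldsymbol\theta))\le\exp(C|z|^2\tau^2N)$.*

*All constants depend only on $k$ and $\Delta$.*

Appendix A proves this by a cluster expansion. We also have $\|K\|_2^2\le CN$, since traceless terms with disjoint supports are orthogonal.

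**Theorem 1.** *Fix $g>0$ and let $N\ge C$. Consider a block with $\tau\le c$, a normalized local cost with $|\operatorname{tr}(OK)|\ge g$, and a random product input. Then, for every $r\ge0$,*

$$
\Gamma_r\ \ge\ 8\operatorname{Var}_\psi\mathcal C_r\ \ge\ \frac cN\,e^{-C\tau^2N}. \tag{5}
$$

*Moreover, for every $R\ge1$,*

$$
\frac1R\sum_{r=0}^{R-1}\Gamma_r\ \ge\ \frac c{N^2}\exp\bigl(-2\tau^2\|K\|_2^2-C\tau^3N\bigr). \tag{6}
$$

*Proof.* First suppose that $\tau\ge N^{-1/2}$. Since $U$ commutes with $U^r$,

$$
\operatorname{tr}(O(r)U)=\operatorname{tr}(OU)\qquad\text{for all }r. \tag{7}
$$

Put $\mu=|\operatorname{tr}(OU)|^2$. By Proposition 1(a),

$$
\mu\ge\tfrac14g^2\tau^2\exp\bigl(-\tau^2\|K\|_2^2-C\tau^3N\bigr).
$$

Equations (3) and (7) give $\mathcal V(O(r))\ge\mu/\mathcal W(U)$. Proposition 1(b) and Eq. (4) now give Eq. (5).

For Eq. (6), let $a(r)=\operatorname{tr}(O\,O(r))$, which is real and even in $r$. From Eq. (7) and $\|U\|_2=1$,

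$$
\mu\le\Bigl\|\frac1R\sum_{r=0}^{R-1}O(r)\Bigr\|_2^2
=\frac1{R^2}\sum_{r,r'=0}^{R-1}a(r-r')
\le\frac2R\sum_{r=0}^{R-1}|a(r)| .
$$

The average of $a(r)^2$ is therefore at least $\mu^2/4$. Since $\mathcal W(O)\le3^k$, Eq. (3) gives $\mathcal V(O(r))\ge3^{-k}a(r)^2$. This proves Eq. (6).

If $\tau<N^{-1/2}$, choose an integer $m$ with $N^{-1/2}\le m\tau\le2N^{-1/2}$. Then $U^m$ is a block with total angle $m\tau$ and mean Hamiltonian $K$, and it commutes with $U^r$. Repeat the argument with $U^m$ as the conserved quantity. All exponential factors are then bounded below by constants. ∎

As an example, take the XYZ ring of Ref. [3], with generators $\sum_j\sigma_j^\alpha\sigma_{j+1}^\alpha$ for $\alpha=x,y,z$. Let $O$ be the Heisenberg Hamiltonian divided by $3N$. Then $\operatorname{tr}(OK)=1/3$ for all nonnegative angles, so the overlap assumption holds automatically.

For $\tau=O(N^{-1/2})$, the variance in this example is $\Omega(1/N)$ at every depth, which is its order at $r=0$. For $\tau\le A\sqrt{\log N/N}$, it is at least $cN^{-1-CA^2}$. Neither statement assumes thermalization or a condition on the spectrum.

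### 3.2 Gradients of the shared angles

We next consider the angles inside the block. A derivative with respect to a shared angle is a sum of $r$ terms, so it could be large merely because the cost oscillates rapidly with a tiny amplitude. We therefore also bound the variance of the cost over these angles.

**Theorem 2.** *Fix $L$ and $g>0$. Let the cost operator be $H=\sum_ac_aH_a$ with real $|c_a|\le1$, and assume $\|[H_a,H]\|_2^2\ge gN$ for some $a$. Draw $\boldsymbol\theta$ uniformly from $[0,T]^L$, where $0<T\le c$, and independently draw a random product input. Then, of any two consecutive values of $r$, at least one satisfies*

$$
\frac{T^2}{\pi^2}\,\mathbb E_{\psi,\boldsymbol\theta}\|\nabla_{\boldsymbol\theta}\mathcal C_r\|^2
\ \ge\ \mathbb E_\psi\operatorname{Var}_{\boldsymbol\theta}\mathcal C_r
\ \ge\ T^{C}e^{-CT^2N}. \tag{8}
$$

The bound is inverse polynomial when $1/\mathrm{poly}(N)\le T=O(\sqrt{\log N/N})$. The XYZ ansatz with the Heisenberg cost satisfies the assumptions.

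The proof, in Appendix B, uses that the conserved quantity changes with $\boldsymbol\theta$. If the cost did not depend on $\boldsymbol\theta$, a single operator would obey all of these conservation laws. Analytic continuation to $\boldsymbol\theta=0$ would then force $H(r)\approx H$. This cannot hold at two consecutive values of $r$.

## 4 Optimality of the parameter constraint

Both of our examples have the form $U=U_0Q$. The factor $U_0$ is a single layer of angle $\pi/M$, and it distinguishes energies only modulo $M$ level spacings. The factor $Q$ acts very slowly within the eigenspaces of $U_0$. It can be realized with negligible total angle, by the following standard case of the Chow–Rashevskii theorem.

**Lemma 1.** *For every $N\ge2$ and $\delta>0$, the products of one-site and nearest-neighbor Pauli rotations on a chain with total angle at most $\delta$ contain a neighborhood of the identity in $SU(2^N)$.*

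For completeness, Appendix C includes a proof.

### 4.1 Random product inputs

**Theorem 3.** *Fix integers $\kappa,\ell\ge1$. Let $N$ be a multiple of $\kappa$, and let $M$ be an integer with $6\le M\le N$. There is a block on a chain of range $\max(\kappa,2)$ with*

$$
\frac\pi M\le\tau\le\frac{2\pi}M,\qquad
\operatorname{tr}(\sigma_1^z\cdots\sigma_\kappa^zK)\ge\frac12,\qquad
\|K\|_2^2\ge\frac N{2\kappa},
$$

*such that, for a random product input and every Pauli cost of weight between $1$ and $\ell$,*

$$
\lim_{R\to\infty}\frac1R\sum_{r=0}^{R-1}\Gamma_r
\le CN^5\exp\bigl[-(2-3^{-\kappa})\tau^2\|K\|_2^2+C\tau^4N\bigr]. \tag{9}
$$

The proof is in Appendix C. Together with Theorem 1, it determines the threshold.

**Corollary 1.** *Let $\tau_N>0$ tend to zero. On a nearest-neighbor chain, consider all blocks with $\tau\le\tau_N$ and all normalized local costs with $|\operatorname{tr}(OK)|\ge1/2$. For large $N$, an inverse-polynomial lower bound on $\Gamma_r$ holds uniformly over these blocks, these costs and all $r$ if and only if*

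$$
\tau_N=O\bigl(\sqrt{\log N/N}\bigr).
$$

*Proof.* Sufficiency follows from Eq. (5). If the condition fails, then $\tau_N^2N/\log N\to\infty$ along a subsequence. Apply Theorem 3 along it with $\kappa=\ell=1$, $O=\sigma_1^z$ and $M=\lceil2\pi/\tau_N\rceil$. The right side of Eq. (9) is then $N^{-\omega(1)}$. ∎

Two remarks follow from Eq. (9). First, by Markov's inequality, the gradient in this example is superpolynomially small for most $r$. The failure is thus a plateau rather than an isolated zero. Second, $2-3^{-\kappa}$ tends to $2$ as $\kappa$ grows. The coefficient $2$ in Eq. (6) is therefore the smallest that is valid for all interaction ranges.

### 4.2 Fixed inputs

Ref. [3] starts from a fixed state. In that setting a constraint of order $1/N$ does suffice at every depth, if the cost is the mean Hamiltonian.

**Proposition 2.** *If $\tau\le1/(2\Delta N)$, then $\|K(r)-K\|\le C\tau N$ for all $r$. Hence, for the cost $K$, every input and every Hermitian $G$,*

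$$
|\partial_G\mathcal C_r-\partial_G\mathcal C_0|\le C\tau N\|G\| .
$$

*Proof.* The first-order Trotter bound gives

$$
\|U-e^{-i\tau K}\|\le\tfrac12\sum_{a<b}|\theta_a\theta_b|\,\|[H_a,H_b]\|\le C\tau^2N .
$$

Both unitaries lie within distance $1/2$ of the identity. On that ball, the power series of the logarithm is $2$-Lipschitz. Thus $i\tau^{-1}\log U$ is within $C\tau N$ of $K$, and it commutes with $U$. This gives the first claim, and Eq. (2) gives the second. ∎

For instance, let $|\psi\rangle=|+\rangle^{\otimes N}$, $G=\sum_j\sigma_j^y$ and $\|K-\sum_j\sigma_j^z\|\le1$. The initial gradient is $-2N+O(\sqrt N)$, and it remains extensive forever if $\tau\le c/N$. The next theorem shows that only the constant $c$ can be improved.

**Theorem 4.** *Fix $\ell\ge1$ and let $N\ge C$. Let $\mathcal S$ be any subspace of dimension at most $2^{cN}$, with projector $\Pi_{\mathcal S}$. There exist an integer $R$ and a block on a nearest-neighbor chain with*

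$$
\tau\le C/N,\qquad \Bigl\|K-\sum_j\sigma_j^z\Bigr\|\le1,
$$

*that have the following property. For all but a fraction $2^{-cN}$ of any $2R$ consecutive values of $r$, every observable $O$ on at most $\ell$ qubits satisfies*

$$
\min_{\lambda\in\mathbb R}\bigl\|\Pi_{\mathcal S}O(r)\Pi_{\mathcal S}-\lambda\Pi_{\mathcal S}\bigr\|\le\exp(-2^{cN})\,\|O\| . \tag{10}
$$

*At $r=R$ the left side is zero.*

If $\mathcal S$ contains $|\psi\rangle$ and $G|\psi\rangle$, Eq. (10) gives $|\partial_G\mathcal C_r|\le2\|G\|\|O\|\exp(-2^{cN})$. This applies to the example above and to each local term of $K$.

The theorem also covers every input prepared from a fixed state by an HVA with at most $cN/\log N$ layers, each generated by a sum of $O(N)$ commuting Pauli strings. Such a generator has $O(N)$ eigenspaces, so each layer multiplies the dimension of the span of the outputs by $O(N)$. Randomizing a few shared input angles therefore cannot replace the random product input of Theorem 1.

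The proof, in Appendix D, moves the input into an error-detecting code that respects the cyclic symmetry generated by $U_0$. That finite symmetry groups admit exact covariant codes was shown by Hayden, Nezami, Popescu and Salton [13]. We need a group of order proportional to $N$ acting by uniform single-qubit rotations, and we give an explicit code for that case.

## 5 Conclusion

We determined the weakest bound on the total angle of a block that protects input gradients under unlimited repetition. For costs that overlap with the mean Hamiltonian and a random product input, it is $\Theta(\sqrt{\log N/N})$. For a fixed input with an extensive initial gradient of the mean Hamiltonian, it is $\Theta(1/N)$. Thus one layer of random single-qubit gates enlarges the admissible total angle by a factor of order $\sqrt{N\log N}$.

The estimates also restrict how closely a periodically driven system can approach infinite temperature. For any orthonormal eigenbasis $\{|a\rangle\}$ of $U$, the Cauchy–Schwarz inequality gives $2^{-N}\sum_a\langle a|O|a\rangle^2\ge|\operatorname{tr}(OU)|^2$. Under the assumptions of Theorem 1, the right side is at least $c\tau^2e^{-C\tau^2N}$. At a sufficiently small fixed period, this is exponentially larger than the random-matrix scale $2^{-N}$.

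Our optimality statements concern the worst case. The examples are finely tuned, address individual sites, and use angles of both signs. We do not bound their numbers of layers or repetitions. They do not show that the thresholds are optimal for polynomially many repetitions, where prethermalization [7–9] provides an almost conserved energy at much larger angles. Nor do they show that Theorem 2 is optimal. It remains open whether a fixed ansatz with typical angles attains the decay $e^{-\Theta(\tau^2N)}$ at long times.

## References

[1] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, "Barren plateaus in quantum neural network training landscapes," Nat. Commun. **9**, 4812 (2018).

[2] D. Wecker, M. B. Hastings, and M. Troyer, "Progress towards practical quantum variational algorithms," Phys. Rev. A **92**, 042303 (2015).

[3] C.-Y. Park and N. Killoran, "Hamiltonian variational ansatz without barren plateaus," Quantum **8**, 1239 (2024), arXiv:2302.08529.

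[4] K. Zhang, L. Liu, M.-H. Hsieh, and D. Tao, "Escaping from the barren plateau via Gaussian initializations in deep variational quantum circuits," NeurIPS (2022).

[5] C.-Y. Park, M. Kang, and J. Huh, "Hardware-efficient ansatz without barren plateaus in any depth," arXiv:2403.04844.

[6] H. Mhiri, R. Puig, S. Lerch, M. S. Rudolph, T. Chotibut, S. Thanasilp, and Z. Holmes, "A unifying account of warm start guarantees for patches of quantum landscapes," arXiv:2502.07889.

[7] T. Kuwahara, T. Mori, and K. Saito, "Floquet–Magnus theory and generic transient dynamics in periodically driven many-body quantum systems," Ann. Phys. **367**, 96 (2016).

[8] T. Mori, T. Kuwahara, and K. Saito, "Rigorous bound on energy absorption and generic relaxation in periodically driven quantum systems," Phys. Rev. Lett. **116**, 120401 (2016).

[9] D. Abanin, W. De Roeck, W. W. Ho, and F. Huveneers, "A rigorous theory of many-body prethermalization for periodically driven and closed quantum systems," Commun. Math. Phys. **354**, 809 (2017).

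[10] L. Cui, T. Schuster, L. Mao, H.-Y. Huang, and F. Brandão, "Random unitaries from Hamiltonian dynamics," arXiv:2510.08434.

[11] P. Mazur, "Non-ergodicity of phase functions in certain systems," Physica **43**, 533 (1969).

[12] A. Morningstar, D. A. Huse, and V. Khemani, "Universality classes of thermalization for mesoscopic Floquet systems," arXiv:2210.13444.

[13] P. Hayden, S. Nezami, S. Popescu, and G. Salton, "Error correction of quantum reference frame information," PRX Quantum **2**, 010326 (2021).

[14] R. L. Dobrushin, "Estimates of semi-invariants for the Ising model at low temperatures," Amer. Math. Soc. Transl. Ser. 2 **177**, 59 (1996).

[15] D. S. Wild and Á. M. Alhambra, "Classical simulation of short-time quantum dynamics," PRX Quantum **4**, 020340 (2023).

[16] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).

[17] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).

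[18] P. W. Shor, "Scheme for reducing decoherence in quantum computer memory," Phys. Rev. A **52**, R2493 (1995).

[19] M. Christandl, N. Datta, A. Ekert, and A. J. Landahl, "Perfect state transfer in quantum spin networks," Phys. Rev. Lett. **92**, 187902 (2004).

## A Cluster expansion of a single block

We prove Proposition 1. The induction below is Dobrushin's [14]. Cluster expansions for short-time quantum dynamics appear in Ref. [15].

### A.1 Expansion in connected sets

For complex $\zeta$, the operator $U(\zeta\boldsymbol\theta/\tau)$ is the time-ordered exponential of $-i\zeta\sum_xh_x(s)$ over $s\in[0,1]$. Here $h_x(s)$ equals the $x$-th term of $\operatorname{sgn}(\theta_a)H_a$ on the $a$-th subinterval, which has length $|\theta_a|/\tau$. Thus $\int_0^1\sum_xh_x(s)\,ds=K$.

For $I\subseteq\{1,\dots,N'\}$, let $U_I$ be the same evolution with only the terms $x\in I$, and let $Z_I=\operatorname{tr}U_I$. We write $Z$ for $Z_I$ when $I$ is the full set. Let $w(J)$ be the sum of those words in the Dyson series whose set of indices is exactly $J$, with $w(\emptyset)=\mathbb 1$. A word of length $j$ has norm at most $|\zeta|^j/j!$. Therefore

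$$
U_I=\sum_{J\subseteq I}w(J),\qquad \|w(J)\|\le\varepsilon^{|J|},\qquad \varepsilon=e^{|\zeta|}-1 .
$$

Call $x$ and $y$ adjacent if $X_x\cap X_y\ne\emptyset$. Each index is adjacent to at most $D=k\Delta$ indices, including itself. Let $\bar J$ be the set of indices adjacent to an element of $J$. By walking around a spanning tree, we see that at most $D^{2t}$ connected sets of size $t$ contain a given index.

The operator $U_I$ is a tensor product over the connected components of $I$. By Möbius inversion, $w(J)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}U_I$. Hence $w(J)$ is also a tensor product over the components of $J$.

### A.2 Proof of part (a)

Choose $\zeta_0>0$ so that $D^22^D\varepsilon\le1/3$ for $|\zeta|\le\zeta_0$. We claim that on this disc every $Z_I$ is nonzero, and that

$$
|Z_I/Z_{I\setminus x}-1|\le\tfrac12\qquad(x\in I). \tag{A.1}
$$

We use induction on $|I|$, starting from $Z_\emptyset=1$. Separating the component that contains $x$ gives

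$$
Z_I=Z_{I\setminus x}+\sum_{\substack{\gamma\subseteq I\text{ connected}\\ x\in\gamma}}\operatorname{tr}w(\gamma)\;Z_{I\setminus\bar\gamma}.
$$

The set $I\setminus\bar\gamma$ is obtained from $I\setminus x$ by at most $D|\gamma|$ deletions. The induction hypothesis gives $|Z_{I\setminus\bar\gamma}|\le2^{D|\gamma|}|Z_{I\setminus x}|$. The left side of Eq. (A.1) is thus at most $\sum_{t\ge1}(D^22^D\varepsilon)^t\le1/2$, which proves the claim.

Add the indices one at a time and sum the principal logarithms of the ratios. This gives an analytic branch of $\log Z$ with $\log Z(0)=0$ and $|\log Z|\le N'$. By tracelessness and cyclicity of the trace, the Dyson series begins with $Z=1-\zeta^2\|K\|_2^2/2+\cdots$. For $\tau\le\zeta_0/2$, Cauchy's estimate yields

$$
\log Z(\tau)=-\tfrac12\tau^2\|K\|_2^2+\mathcal O(\tau^3N). \tag{A.2}
$$

To insert the cost, separate the component $\gamma$ of $J\cup\{x\}$ that contains $x$:

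$$
\operatorname{tr}\bigl(O_xU(\zeta\boldsymbol\theta/\tau)\bigr)
=\sum_{\substack{\gamma\text{ connected}\\ x\in\gamma}}\operatorname{tr}\bigl(O_x[w(\gamma)+w(\gamma\setminus x)]\bigr)\,Z_{\bar\gamma^{\,c}} .
$$

By Eq. (A.1), the modulus is at most

$$
\|O_x\|\,|Z|\sum_{t\ge1}2\varepsilon^{t-1}(D^22^D)^t\le C\|O_x\|\,|Z| .
$$

Hence $\operatorname{tr}(OU(\zeta\boldsymbol\theta/\tau))/Z(\zeta)$ is analytic and bounded by $C$ on the disc. It vanishes at zero, and its derivative there is $-i\operatorname{tr}(OK)$. By Cauchy's estimate, its value at $\zeta=\tau$ is $-i\tau\operatorname{tr}(OK)+\mathcal O(\tau^2)$. Combining this with Eq. (A.2) proves (a).

### A.3 Proof of part (b)

Put $\zeta=z\tau$ and $(A,B)=\sum_P3^{|P|}\overline{A_P}B_P$. This form is multiplicative under tensor products. If $A$ and $B$ are supported on a common set of $m$ qubits, then $|(A,B)|\le3^m\|A\|\|B\|$.

Expand $\mathcal W(U(z\boldsymbol\theta))=\sum_{J,J'}(w(J),w(J'))$, and group the terms by the components of $J\cup J'$. This gives

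$$
\mathcal W(U(z\boldsymbol\theta))\le\prod_{\gamma\text{ connected}}\bigl(1+|\nu(\gamma)|\bigr),\qquad
\nu(\gamma)=\sum_{J\cup J'=\gamma}(w(J),w(J')) .
$$

In general, $|\nu(\gamma)|\le[3^k(2\varepsilon+\varepsilon^2)]^{|\gamma|}$. For a singleton there is a better bound,

$$
\nu(\{x\})=2\operatorname{Re}\operatorname{tr}w(\{x\})+\mathcal W(w(\{x\}))=\mathcal O(|\zeta|^2),
$$

because the first-order term of $w(\{x\})$ is traceless. For small $|\zeta|$ we obtain

$$
\sum_\gamma|\nu(\gamma)|\le N'\Bigl(C|\zeta|^2+\sum_{t\ge2}\bigl[D^23^k(2\varepsilon+\varepsilon^2)\bigr]^t\Bigr)\le C|\zeta|^2N .
$$

Since $1+u\le e^u$, this proves (b). ∎

## B Proof of Theorem 2

The first inequality in Eq. (8) is the Poincaré inequality for the uniform measure on a cube of side $T$. We prove the second in three steps.

Write $H_{\boldsymbol\theta}(r)=U(\boldsymbol\theta)^{-r}HU(\boldsymbol\theta)^r$, and let $\mathbb E$ denote the average over $\boldsymbol\theta$. Define

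$$
\bar H=\mathbb E\,H_{\boldsymbol\theta}(r),\qquad B=H-\bar H,\qquad
d_r^2=\mathbb E\|H_{\boldsymbol\theta}(r)-H\|_2^2 .
$$

The quantity to be bounded is

$$
v^2:=\mathbb E_\psi\operatorname{Var}_{\boldsymbol\theta}\mathcal C_r=\mathbb E\,\mathcal V\bigl(H_{\boldsymbol\theta}(r)-\bar H\bigr).
$$

### B.1 The cost operator moves

The operators $H$, $[H_a,H]$ and $[H_b,[H_a,H]]$ have $2$-norm at most $C\sqrt N$. Indeed, each is a sum of $O(N)$ bounded traceless terms, and each term overlaps with $O(1)$ others.

Write $H_{\boldsymbol\theta}(1)-H$ as a telescoping sum over the layers. Its $a$-th term is $e^{i\theta_aH_a}He^{-i\theta_aH_a}-H$, conjugated by the earlier layers. Before conjugation, this term equals $i\theta_a[H_a,H]$ up to $CT^2\sqrt N$ in $2$-norm. The conjugation changes $[H_a,H]$ by at most $CT\sqrt N$. Therefore

$$
\Bigl\|H_{\boldsymbol\theta}(1)-H-i\sum_a\theta_a[H_a,H]\Bigr\|_2\le CT^2\sqrt N .
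$$

The angles are independent with variance $T^2/12$, so $\mathbb E\|\sum_a\theta_a[H_a,H]\|_2^2\ge gT^2N/12$. Hence $d_1\ge cT\sqrt N$ for small $T$.

Unitary invariance and the triangle inequality give $d_1\le d_r+d_{r+1}$. Of any two consecutive repetition numbers, one therefore satisfies $d_r\ge cT\sqrt N$. Fix such an $r$. Since $\|H_{\boldsymbol\theta}(r)\|_2=\|H\|_2$,

$$
\operatorname{tr}(BH)=\tfrac12d_r^2\ge cT^2N. \tag{B.1}
$$

### B.2 The conservation laws

Let $f(\boldsymbol\theta)=\operatorname{tr}(BU(\boldsymbol\theta))$, which is an entire function. For real angles, the conservation law (7) gives

$$
f(\boldsymbol\theta)=\operatorname{tr}\bigl[(H_{\boldsymbol\theta}(r)-\bar H)\,U(\boldsymbol\theta)\bigr].
$$

Equation (3) and Proposition 1(b) imply $\mathbb E|f|^2\le v^2e^{CT^2N}$.

For complex $z$, let $F(z)$ be the function $\boldsymbol\theta\mapsto f(z\boldsymbol\theta)$, viewed in $L^2$ of the uniform probability measure on $[0,T]^L$. The map $F$ is holomorphic and has three properties.

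1. For $|z|\le2$, Proposition 1(b) and the inequality $\|A\|_2^2\le\mathcal W(A)$ give $\|F(z)\|\le\Lambda$, where $\Lambda=C\sqrt N\,e^{CT^2N}\ge1$.

2. For real $s\in[\frac12,1]$, a change of variables gives $\|F(s)\|^2\le2^L\,\mathbb E|f|^2$. Thus $\|F(s)\|\le\epsilon$, where $\epsilon=Cve^{CT^2N}$.

3. We have $F'(0)(\boldsymbol\theta)=-i\sum_a\theta_a\operatorname{tr}(BH_a)$. By independence of the angles and Eq. (B.1),

$$
\|F'(0)\|^2\ge\frac{T^2}{12}\sum_a[\operatorname{tr}(BH_a)]^2\ge\frac{T^2}{12L}[\operatorname{tr}(BH)]^2\ge cT^6N^2 .
$$

### B.3 Analytic continuation

The function $\log\|F\|$ is subharmonic. Consider the disc $|z|<2$ slit along $[\frac12,1]$, and let $\omega(z)$ be the harmonic measure of the slit. The two-constants theorem [16], with properties 1 and 2, states that

$$
\|F(z)\|\le\Lambda\min(1,\epsilon/\Lambda)^{\omega(z)} .
$$

On the circle $|z|=1/4$ we have $\omega(z)\ge\alpha$ for an absolute constant $\alpha>0$. Cauchy's estimate and property 3 give

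$$
cT^3N\le\|F'(0)\|\le4\Lambda(\epsilon/\Lambda)^\alpha .
$$

Solving for $v$ yields $v\ge cT^{3/\alpha}e^{-CT^2N}$. We may assume $T\le1/2$, so the prefactor can be absorbed into a power of $T$. This proves Eq. (8). ∎

## C Proof of Theorem 3

### C.1 Proof of Lemma 1

Let $E_\delta$ be the real span of the operators $uPu^\dagger$, where $P$ is an allowed Pauli generator and $u$ is a product of total angle at most $\delta$. These spaces decrease as $\delta\downarrow0$. They therefore equal a fixed space $E$ for all $\delta\le\delta_0$.

For $|t|\le\delta_0/2$, conjugation by $e^{itP}$ maps $E_{\delta_0/2}$ into $E_{\delta_0}$. Hence $E$ is invariant under each map $i[P,\cdot\,]$. It thus contains all nested commutators of the generators, and these span the traceless Hermitian matrices.

Choose a basis $u_jP_ju_j^\dagger$ of $E$ in which each $u_j$ has total angle at most $\delta/4^{N+1}$. The map $(t_j)\mapsto\prod_ju_je^{-it_jP_j}u_j^\dagger$ is a local diffeomorphism into $SU(2^N)$ at zero. The product has total angle at most $\delta/2+\sum_j|t_j|$. ∎

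### C.2 Averages over the eigenspaces

Let $n=N/\kappa$ and $d=2^N$. Divide the chain into $n$ groups of $\kappa$ consecutive sites, and let $S_j$ be the product of $\sigma^z$ over group $j$. Set

$$
U_0=\exp\Bigl(-\frac{i\pi}M\sum_{j=1}^nS_j\Bigr),\qquad
\rho=\cos\frac\pi M,\qquad y=n\sin^2\frac\pi M .
$$

Note that $\rho^{2n}\le e^{-y}$.

We take $U=U_0Q$, where $Q$ is realized by Lemma 1 with total angle at most $\delta$. As $\delta\to0$, we have $\tau\to\pi/M$ and $K\to\sum_jS_j$. For small $\delta$ the stated conditions on $\tau$ and $K$ therefore hold. Since $\sin^2u\ge u^2-u^4/3$, we can also ensure $y\ge\tau^2\|K\|_2^2-C\tau^4N-1$. By Eq. (4), it suffices to prove

$$
\lim_{R\to\infty}\frac1R\sum_{r=0}^{R-1}\mathcal V(O(r))\le CN^4e^{-(2-3^{-\kappa})y}. \tag{C.1}
$$

If $M\rho^n>1/2$, then $e^{-2y}>1/(16M^4)$. In that case Eq. (C.1) holds with $Q=\mathbb 1$, because $\mathcal V(O(r))\le1$. Assume from now on that $M\rho^n\le1/2$.

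Let $\hat w=\sum_j(\mathbb 1-S_j)/2$ and $Y=e^{2\pi i\hat w/M}$, which equals $U_0$ up to a phase. The projector onto $\hat w\equiv q\pmod M$ is

$$
\Pi_q=\frac1M\sum_{m=0}^{M-1}e^{-2\pi imq/M}Y^m .
$$

Up to a phase, $Y^m=\prod_j[\cos(\pi m/M)-i\sin(\pi m/M)S_j]$. For $1\le m\le M-1$, expanding this product gives

$$
|\operatorname{tr}Y^m|\le\rho^n,\qquad
|\operatorname{tr}(OY^m)|\le\rho^{n-\ell},\qquad
\mathcal V(Y^m)\le e^{-(1-3^{-\kappa})y}.
$$

In particular, $\operatorname{tr}\Pi_q\ge1/(2M)$. Write $\langle A\rangle_q=\operatorname{tr}(\Pi_qA)/\operatorname{tr}\Pi_q$. Since $O$ is traceless, $|\langle O\rangle_q|\le2M\rho^{n-\ell}$.

The operator $\bar O=\sum_q\langle O\rangle_q\Pi_q$ is a combination of $Y^0,\dots,Y^{M-1}$ whose coefficients obey the same bound. The function $\sqrt{\mathcal V}$ is a seminorm that vanishes on $Y^0$. Using $\rho^2\ge3/4$, we obtain

$$
\mathcal V(\bar O)\le CM^4e^{-(2-3^{-\kappa})y}. \tag{C.2}
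$$

### C.3 Choice of eigenvectors and eigenvalues

Choose an independent Haar-random orthonormal basis in the range of each $\Pi_q$. Denote the resulting vectors by $|a\rangle$ and their sectors by $q(a)$.

We use Lévy's lemma [17]. It states that a real $2$-Lipschitz function of a uniform unit vector in $\mathbb C^m$ deviates from its mean by more than $t$ with probability at most $2e^{-cmt^2}$.

For a Pauli string $P$, the entry $P_{aa}$ has mean $\langle P\rangle_{q(a)}$. For $a\ne b$, condition on $|b\rangle$. Then $|a\rangle$ is uniform in a subspace of dimension at least $d/(2M)-1\ge d/(4M)$, and $P_{ab}$ has mean zero. A union bound over the $16^N$ triples $(P,a,b)$ shows that some basis satisfies

$$
\bigl|P_{ab}-\delta_{ab}\langle P\rangle_{q(a)}\bigr|^2\le\beta:=\frac{CNM}d\qquad\text{for all }P,a,b. \tag{C.3}
$$

Fix this basis and put $Q=\sum_ae^{-i\lambda_a}|a\rangle\langle a|$, with $\sum_a\lambda_a=0$. Choose the $\lambda_a$ small enough for Lemma 1. Choose them also generically, so that the differences of eigenphases of $U$ over ordered pairs $a\ne b$ are nonzero and distinct modulo $2\pi$. Then

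$$
\lim_{R\to\infty}\frac1R\sum_{r=0}^{R-1}O(r)_P^2
=\Bigl(\frac1d\sum_aP_{aa}O_{aa}\Bigr)^2+\frac1{d^2}\sum_{a\ne b}|P_{ab}|^2|O_{ab}|^2 .
$$

The second term is at most $\beta/d$, because $\sum_{a,b}|O_{ab}|^2=d$. For the first term, deviations from a sector mean sum to zero within that sector. Hence

$$
\frac1d\sum_aP_{aa}O_{aa}
=\bar O_P+\frac1d\sum_a\bigl(P_{aa}-\langle P\rangle_{q(a)}\bigr)\bigl(O_{aa}-\langle O\rangle_{q(a)}\bigr).
$$

By Eq. (C.3), the last average has modulus at most $\beta$.

Now sum over $P\ne\mathbb 1$ with the weights $3^{-|P|}$, whose total is less than $d$. The left side of Eq. (C.1) is at most

$$
2\mathcal V(\bar O)+2d\beta^2+\beta\le CN^4\bigl(e^{-(2-3^{-\kappa})y}+2^{-N}\bigr).
$$

Finally, $M\ge6$ implies $2y\le N/2<N\ln2$, so the first exponential dominates. ∎

## D Proof of Theorem 4

### D.1 A code that hides the Hamming weight modulo $M$

Let $m=\lfloor N/(\ell+1)^2\rfloor$, $M=\lfloor m/2\rfloor$ and $p=M\lfloor2^{m/4}/M\rfloor$. Set

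$$
U_0=\exp\Bigl(-\frac{i\pi}M\sum_j\sigma_j^z\Bigr),
$$

and let $\Pi_q$ project onto Hamming weight $q$ modulo $M$. The ranges of the $\Pi_q$ are the eigenspaces of $U_0$.

Every residue modulo $M$ has a representative $w\in[m/4,3m/4]$, and $\binom mw\ge2^{m/4}$ for such $w$. We can therefore encode $x\in\mathbb Z_p$ injectively in $m$-bit strings in two ways. In the *charged* encoding, the weight is congruent to $x$ modulo $M$. In the *neutral* encoding, it is congruent to $0$.

Form $\ell+1$ rows, each containing $\ell+1$ registers of $m$ qubits. Use the charged encoding in the first row and the neutral encoding in the others. Put all unused qubits in $|0\rangle$. For $u\in\mathbb Z_p$, define the following variant of Shor's code [18]:

$$
|\bar u\rangle=\Bigl(p^{-\ell/2}\sum_{x_0+\dots+x_\ell=u}|x_0,\dots,x_\ell\rangle\Bigr)^{\otimes(\ell+1)} .
$$

Since $M$ divides $p$, the vector $|\bar u\rangle$ lies in the sector $u\bmod M$. Each sector therefore contains $p/M$ orthonormal code words.

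Let $A$ act on at most $\ell$ qubits. It misses an entire row, so $\langle\bar u|A|\bar u'\rangle=0$ for $u\ne u'$. It also misses a register in each row. Tracing out that register leaves the row in the state $p^{-\ell}\sum|\mathbf x\rangle\langle\mathbf x'|$, summed over $\mathbf x,\mathbf x'\in\mathbb Z_p^\ell$ with equal coordinate sums. This state does not depend on $u$. Thus the code projector satisfies

$$
\Pi_{\rm code}A\,\Pi_{\rm code}=\lambda_A\Pi_{\rm code} \tag{D.1}
$$

for a scalar $\lambda_A$.

### D.2 Moving the input into the code

Assume $\dim\mathcal S\le2^{m/10}$. Put $b=\lfloor2^{m/10}\rfloor$ and $\mathcal S'=\bigoplus_q\Pi_q\mathcal S$, which contains $\mathcal S$.

For large $N$ we have $p/M\ge(b+1)\dim\mathcal S$. In each sector, the part of the code orthogonal to $\Pi_q\mathcal S$ thus has dimension at least $b\dim\mathcal S$. Hence there are sector-preserving isometries $E_0,\dots,E_b$ defined on $\mathcal S'$ with mutually orthogonal ranges, such that $E_0$ is the inclusion and $E_1,\dots,E_b$ map into the code.

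Let $J$ be the matrix of $\sum_{i=1}^b\sigma_i^x$ on the symmetric subspace of $b$ fictitious qubits, written in the Hamming-weight basis. This is the state-transfer chain of Ref. [19]. It has zero diagonal, and $\langle0|e^{-itJ}|0\rangle=\cos^bt$. Define

$$
W=\sum_{j,j'=0}^bJ_{jj'}E_jE_{j'}^\dagger,\qquad Q=e^{-i\eta W},\qquad \eta=\frac\pi{2R}.
$$

The operator $W$ is Hermitian and traceless, and it commutes with $U_0$. For a sufficiently large integer $R\ge b$, Lemma 1 realizes $Q$ with arbitrarily small total angle. Thus $U=U_0Q$ is a block with $\tau\le2\pi/M\le C/N$ and $\|K-\sum_j\sigma_j^z\|\le1$.

On $\mathcal S'$ we have $U^r=U_0^r(aE_0+E)$, where

$$
a=\cos^b(r\eta),\qquad E=\sum_{j=1}^b\langle j|e^{-ir\eta J}|0\rangle E_j,\qquad E^\dagger E=(1-a^2)\mathbb 1 .
$$

Since $U_0$ is a product of single-qubit gates, $A=U_0^{-r}OU_0^r$ acts on at most $\ell$ qubits. By Eq. (D.1), $E^\dagger AE$ is a multiple of the identity. The remaining terms of $(aE_0+E)^\dagger A(aE_0+E)$ have norm at most $(a^2+2|a|)\|O\|$. The left side of Eq. (10) is therefore at most $3|a|\,\|O\|$, and it vanishes at $r=R$.

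If $r\eta$ is at distance at least $b^{-1/4}$ from $\pi\mathbb Z$, then $|a|\le e^{-\sqrt b/2}$. This condition fails for at most a fraction $2b^{-1/4}$ of any $2R$ consecutive values of $r$. Since $b=2^{\Omega(N)}$, the theorem follows. ∎
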